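# THE DENSITY OF EASY INSTANCES OF THE PLANT LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simple plant location problem on a digraph is a vertex packing problem on its M-graph, and a linear program solves it when the M-graph is perfect. We determine how dense a digraph with $n$ nodes can be if the problem is to stay easy for all nonnegative weights, counting only the arcs that do not leave a source. Perfection allows $\Theta(n)$ arcs. In contrast, we construct digraphs of arbitrarily large density whose integrality gap is arbitrarily close to one. For each sufficiently small $\varepsilon>0$, a gap of at most $(1+\sqrt2)/2-\varepsilon$ allows $\Theta(n\log\log n)$ arcs. Finally, under the Exponential Time Hypothesis, the threshold for polynomial solvability on efficiently constructible sequences of digraphs is $n\log n$ arcs.

## 1. Introduction

Our graph terminology follows [10]. All graphs and digraphs are finite and simple. A *source* of a digraph is a node that no arc enters. An *odd subdivision* of a graph is obtained by replacing each edge with a path of odd length, and an *odd hole* is a chordless cycle of odd length at least five.

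We study the *simple plant location problem* $(SPLP)$ in the form given to it by De Simone and Mannino [9]. An instance is a digraph $D=(N,A)$ with weights $w_{ij}\ge0$, where $w_{ij}$ is the saving made by supplying $j$ from $i$ instead of opening a plant at $j$. The *M-graph* $M(D)$ has vertex set $A$. Two arcs are adjacent in it if they have the same head, or if the head of one is the tail of the other. The problem is

$$
(P)\qquad \max\Big\{\sum_{a\in A}w_az_a:\ \sum_{a\in Q}z_a\le1\ \text{ for all cliques } Q \text{ of } M(D),\ \ z\in\{0,1\}^A\Big\}.
$$

Let $\operatorname{gap}(D)$ be the least $\rho\geq 1$ such that, for every $w\ge0$, the value of the linear relaxation of $(P)$ is at most $\rho$ times the value of $(P)$. This is the imperfection ratio [12] of $M(D)$. It equals one precisely when $M(D)$ is perfect [7].

In [9] it is shown that the relaxation has polynomial size, and the perfect M-graphs are characterized. This gives a class of easy instances defined by $D$ alone. We ask how much denser the digraphs can be if we accept a small gap, or if we allow any polynomial algorithm.

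Some care is needed in counting arcs. A source can be opened at no loss, and a digraph whose arcs all leave sources is trivial however dense it is. Hence we call an arc *proper* if its tail is not a source, and we let $m(D)$ be the number of proper arcs. Let $f_\rho(n)$ be the largest value of $m(D)$ over the digraphs with $n$ nodes and $\operatorname{gap}(D)\le\rho$, and set
$$\gamma=(1+\sqrt2)/2=1.2071\ldots$$
For fixed $\rho$ we obtain the following bounds.

| Gap allowed | Number of proper arcs |
|---|---|
| $\rho=1$ | $f_\rho(n)=\Theta(n)$ |
| $1<\rho<\gamma$ | $f_\rho(n)/n\to\infty$ and $f_\rho(n)=O(n\log\log n)$ |
| $\gamma-10^{-5}\le\rho<\gamma$ | $f_\rho(n)=\Theta(n\log\log n)$ |
| $\rho\ge\gamma$ | $f_\rho(n)=\Theta(n^2)$ |

The first and last lines follow readily from earlier work. The two middle lines are our main results (Theorems 2 and 3). We do not determine the exact order of $f_\rho$ for $1<\rho<\gamma-10^{-5}$.

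We also show that the M-graph of *every* digraph with $m(D)\ge10^5hn$ contains an induced odd subdivision of *every* graph with at most $h$ vertices and at most $h$ edges (Theorem 4). Under the Exponential Time Hypothesis, this makes $n\log n$ the threshold for polynomial solvability on efficiently constructible sequences of digraphs (Corollary 2).

A reduction of the $(SPLP)$ to vertex packing was given in [8]. Baïou and Barahona [3, 4] characterized the digraphs for which the natural relaxations are integral. In [5] the problem is shown to be NP-hard for triangle-free M-graphs. Ageev and Sviridenko [1] obtained the bound $\gamma$ on the gap when plants and clients are distinct. The hardness and gap constructions known to us choose a convenient digraph, whereas ours apply to every digraph of the given density. Hardness results of this kind are known for general constraint satisfaction, in terms of treewidth [18]. Our bounds do not concern easy classes that restrict the weights, such as location on tree networks.

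## 2. Transforming a digraph into a bipartite graph

In this section we shall see that it is enough to study instances in which plants and clients are distinct.

Let $B=(P,C,E)$ be a bipartite graph, and call the vertices in $P$ *plants* and those in $C$ *clients*. To obtain the digraph $D_B$, orient the edges from $P$ to $C$, and add a node $o$ with an arc $(o,p)$ for each plant $p$. Then $m(D_B)=|E|$. We write $\operatorname{gap}(B)$ for $\operatorname{gap}(D_B)$. Note that passing to a subgraph of $B$ cannot increase the gap.

Let $q_p$ be the weight of $(o,p)$, and set $y_p=1-z_{op}$ and $x_{pc}=z_{pc}$. The relaxation of $(P)$ becomes
$$
\max\Big\{\sum_{p}q_p(1-y_p)+\sum_{pc\in E}w_{pc}x_{pc}:\ \ 0\le x_{pc}\le y_p,\ \ \sum_px_{pc}\le1,\ \ y\in[0,1]^P\Big\}.\tag{1}
$$
We denote its value by $LP(q,w)$. In the integer problem one chooses a set $S$ of *open* plants. Each closed plant $p$ earns $q_p$. Each client earns the largest weight of an edge joining it to $S$, or zero if there is none. We shall use the following facts.

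(a) If $B$ is a forest then $\operatorname{gap}(B)=1$. Indeed, every block of $M(D_B)$ is then a clique, and so $M(D_B)$ is perfect.

(b) Suppose that $B$ contains a subdivision of a graph $H$ in which the vertices of $H$ are plants and each edge has become a path of length $2$ modulo $4$. Then $M(D_B)$ contains an induced odd subdivision of $H$. To see this, take the edges of the subdivision together with the arcs $(o,p)$ for its plants: a path of length $2k$ turns into a path of length $3k$. In the same way, a cycle of length $2k$ in $B$ gives a chordless cycle of length $3k$.

(c) A graph of average degree at least $4k$ has a $k$-connected subgraph [17]. One can be found in polynomial time, by repeatedly splitting the graph along cutsets of size less than $k$.

**Lemma 1.** *Given a digraph $D$ with $n$ nodes, one can find in polynomial time a bipartite graph $B$, with at most $n$ vertices and at least $(m(D)-n)/27$ edges, such that $M(D_B)$ is an induced subgraph of $M(D)$. In particular, $\operatorname{gap}(B)\le\operatorname{gap}(D)$.*

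**Proof.** For each node $p$ that is not a source, fix an arc $(\pi(p),p)$. Color the nodes independently and uniformly with $1,2,3$. Let $P$ consist of the non-sources $p$ of color $2$ for which $\pi(p)$ has color $1$. Let $C$ be the set of nodes of color $3$, and let $E$ be the set of arcs from $P$ to $C$. The arcs in $E$ and the arcs $(\pi(p),p)$, $p\in P$, induce a copy of $M(D_B)$.

All but at most $n$ proper arcs $(p,c)$ have $c\ne\pi(p)$, and each of these is in $E$ with probability $1/27$. The method of conditional expectations finds a coloring that is at least as good as the average. ∎

**Corollary 1.** *If $M(D)$ is perfect then $m(D)<163n$. Hence $f_1(n)=\Theta(n)$.*

**Proof.** If $m(D)\ge163n$, then the graph of Lemma 1 has average degree at least $12$. By (c), some plant and some client are joined by three internally disjoint paths. Their lengths are odd, so two of them are congruent modulo $4$ and form a cycle of length $2$ modulo $4$. By (b), $M(D)$ has an odd hole. On the other hand, a directed path shows that $f_1(n)\ge n-2$. ∎

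## 3. Layered graphs

Call a subgraph of a bipartite graph *$k$-light* if each client has degree at most $k$ in the subgraph. In this section we shall construct graphs of large minimum degree whose $k$-light subgraphs are all close to being forests.

Fix positive integers $\Delta_1,\Delta_2,\ldots$. A bipartite graph is *layered* if its clients are partitioned into *layers* $C_1,\ldots,C_T$ so that each plant has exactly one neighbor in each layer, and each client in $C_j$ has degree $\Delta_j$. An edge belongs to the layer of its client.

Random layers with rapidly increasing degrees were introduced by Pyber, Rödl and Szemerédi [20] to exclude regular subgraphs. The next lemma is a variant of their construction.

**Lemma 2.** *Let $0<\theta\le1/3$ and $k\ge1$. There is an integer $K\ge2$ such that the following holds with $\Delta_j=2^{K^j}$. For every $T$ and every positive multiple $s$ of $\Delta_T$, there is a layered graph $R$ with $s$ plants and $T$ layers in which every $k$-light subgraph $F$ has an index $j\in\{1,\ldots,T+1\}$ such that:*

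(i) *at most $\theta|V(F)|$ edges of $F$ belong to layers after the $j$-th;*

(ii) *every subgraph $F'$ of $F$ whose clients all lie in layers before the $j$-th has at most $(1+\theta)|V(F')|$ edges.*

**Proof.** Since $\Delta_j\ge4^j$, there are fewer than $s$ clients. Set
$$\eta_j=\frac{2k}{\theta\Delta_{j+1}}=\frac{2k}{\theta}\Delta_j^{-K},$$
and take $K$ so large that, for all $j$,
$$2e\Delta_j\eta_j\le1\qquad\text{and}\qquad(2e)^3\Delta_j^2\eta_j^\theta\le1/\Delta_j.$$
Independently for each $j$, distribute the plants uniformly at random among $s/\Delta_j$ clients, giving $\Delta_j$ plants to each. Let $R_j$ consist of the plants and the first $j$ layers.

Let $1\le v\le\eta_js$ and $t=\lfloor(1+\theta)v\rfloor+1$, so that $v\le t\le2v\le s/2$. Any $t$ prescribed edges all occur in $R_j$ with probability at most $(2\Delta_j/s)^t$. Hence the expected number of subgraphs of $R_j$ with $v$ vertices and $t$ edges is at most
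$$
\binom{2s}{v}\binom{v^2}{t}\Big(\frac{2\Delta_j}{s}\Big)^t
\le\Big(\frac{2es}{v}\Big)^v\Big(\frac{2e\Delta_jv}{s}\Big)^{(1+\theta)v}
\le\big((2e)^3\Delta_j^2\eta_j^\theta\big)^v\le4^{-jv}.
$$
The sum of these bounds over $j,v\ge1$ is less than one. So we can choose $R$ such that, for every $j$, each subgraph of $R_j$ with $v\le\eta_js$ vertices has at most $(1+\theta)v$ edges.

Now let $F$ be $k$-light with $v$ vertices. Let $j\le T$ be the least index with $v>\eta_js$, and let $j=T+1$ if there is none. Either $j=1$ or $v\le\eta_{j-1}s$, and so (ii) holds. If $j\le T$, the later layers have at most $2s/\Delta_{j+1}$ clients, and so they contain at most $2ks/\Delta_{j+1}=\theta\eta_js<\theta v$ edges of $F$. This gives (i). ∎

Lemma 2 leaves one layer uncontrolled, and that layer may contribute an edge at every plant of $F$. To deal with it, we shall delete most edges of $R$, so that the plants using any one layer are far apart.

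Given sets of plants $X_1,\ldots,X_j$, let $B_j$ consist of all the plants, the first $j$ layers of clients, and the edges between $X_i$ and $C_i$ for $i\le j$. In particular, $B_0$ has no edges.

**Lemma 3.** *For every sequence $(\Delta_j)$ and all positive integers $d$ and $L$, there is an integer $T$ with the following property. In every layered graph with $T$ layers one can choose $X_1,\ldots,X_T$ so that each plant is in exactly $d$ of these sets and, for each $j$, distinct plants of $X_j$ are at distance more than $L$ in $B_{j-1}$.*

**Proof.** We prove the following claim by induction on $r\ge0$.

*For every $a\ge0$ there is $b=b_r(a)>a$, depending only on $r$, $a$, $L$ and $(\Delta_j)$, such that the following holds. Given a layered graph with at least $b$ layers, sets $X_1,\ldots,X_a$, and a set $Y$ of plants, one can partition $Y$ into possibly empty sets $X_{a+1},\ldots,X_b$ so that, for $a<j\le b$, every path of length at most $L$ in $B_{j-1}$ between distinct plants of $X_j$ contains at least $r$ clients from layers after the $a$-th.*

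For $r=0$, take $b=a+1$. Now assume the claim for $r$.

The degrees in $B_a$ are at most $M=\max\{1,a,\Delta_1,\ldots,\Delta_a\}$. Hence greedy coloring splits $Y$ into $\chi=(M+1)^L$ sets $Y_1,\ldots,Y_\chi$ such that distinct plants of the same set are at distance more than $L$ in $B_a$. Put $a_0=a$, $a_i=b_r(a_{i-1})$ and $b_{r+1}(a)=a_\chi$. For $i=1,\ldots,\chi$ in turn, use the induction hypothesis to partition $Y_i$ into the sets $X_j$ with $a_{i-1}<j\le a_i$.

Fix such $i$ and $j$, and let $Q$ be a path of length at most $L$ in $B_{j-1}$ from $p\in X_j$ to another plant of $X_j$. Call a client *new* if its layer comes after the $a_{i-1}$-th. Then $Q$ contains at least $r$ new clients. In $B_{j-1}$, all neighbors of new clients are in $Y_i$, and $p$ is not one of these neighbors.

Let $Q'$ be the part of $Q$ from $p$ to the next plant of $Y_i$. A new client on $Q'$ would have to come immediately after $p$, so $Q'$ has no new client. By the choice of $Y_i$, the path $Q'$ is not contained in $B_a$. Hence $Q'$ contains a client that is not new and whose layer comes after the $a$-th. So $Q$ has at least $r+1$ clients from layers after the $a$-th, and the claim is proved.

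A path of length at most $L$ between two plants has fewer than $L$ clients. So it suffices to apply the claim $d$ times in succession, with $r=L$ and $Y=P$. ∎

The point of Lemma 3 is that $T$ does not depend on the number of plants. The nested recursion makes $T$ enormous, as in the constructions of graphs of large girth in [2].

**Theorem 1.** *For all positive integers $d,k$ and every $0<\theta\le1/3$, there is a bipartite graph of minimum degree at least $d$ in which every $k$-light subgraph with $v\ge1$ vertices has at most $(1+5\theta)(v-1)$ edges.*

**Proof.** Let $\ell=\lceil1/\theta\rceil$, and take the sequence $(\Delta_j)$ of Lemma 2. Take $T$ from Lemma 3, with $2d$ in place of $d$ and $L=2\ell$. Apply Lemma 3 to the graph $R$ of Lemma 2, and put $B=B_T$.

The graph $B$ has $2ds$ edges and fewer than $2s$ vertices, and so it has a subgraph of minimum degree at least $d$. It remains to bound the $k$-light subgraphs of $B$.

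First, every cycle of $B$ has more than $2\ell$ vertices. Indeed, let $j$ be the last layer it meets. Each plant has at most one edge in that layer, so the cycle contains a path of $B_{j-1}$ between distinct plants of $X_j$.

Next, let $F$ be a $k$-light subgraph of $B$ with $v$ vertices. Let $j$ be its index in Lemma 2, and put $X_{T+1}=\emptyset$. Delete from $F$ the clients of the $j$-th and later layers. Let $\Gamma$ be a component of what remains, with $h$ vertices, of which $u$ are in $X_j$. If $u\ge2$, the balls of radius $\ell$ in $\Gamma$ around these $u$ plants are disjoint, and each has more than $\ell$ vertices. Hence in all cases $u\le\max\{1,\theta h\}$. There are two possibilities:

- If $\Gamma$ is a tree, then $|E(\Gamma)|+u\le(1+\theta)h$.
- If $\Gamma$ has a cycle, then $\theta h>1$, and (ii) gives $|E(\Gamma)|+u\le(1+2\theta)h$.

The number of edges of $F$ in layer $j$ is at most the number of its plants in $X_j$. Summing over the components and using (i), we obtain $|E(F)|\le(1+3\theta)v$.

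If $F$ is a forest, it has at most $v-1$ edges. Otherwise $v>2\ell$, and so $v\le(1+\theta)(v-1)$. Since $(1+3\theta)(1+\theta)\le1+5\theta$, the bound holds in both cases. ∎

## 4. When an M-graph is almost perfect

We shall now see that the graphs of Theorem 1 have a gap close to one, although by Corollary 1 their M-graphs are not perfect when $d$ is large.

We need Edmonds' description of the forest polytope [11]. A vector $u\ge0$ on the edges of a graph is a convex combination of incidence vectors of forests if and only if, for every nonempty vertex set $U$, its sum over the edges inside $U$ is at most $|U|-1$.

**Lemma 4.** *Let $\sigma\ge1$, $0<\beta<1$ and $(1-\beta)^k\le\beta$. If every $k$-light subgraph of $B$ with $v\ge1$ vertices has at most $\sigma(v-1)$ edges, then $\operatorname{gap}(B)\le\sigma/(1-\beta)$.*

**Proof.** Fix weights $(q,w)$. Let $F$ be the spanning subgraph that keeps the $k$ heaviest edges at each client, or all of them if there are fewer than $k$. Let $t_c$ be the $k$-th largest weight at $c$, or zero if $c$ has degree less than $k$. Set $w'_{pc}=w_{pc}-t_c$ on $F$, and $w'_{pc}=0$ elsewhere. Then $w'\ge0$, and $w_{pc}\le w'_{pc}+t_c$ on every edge. Hence
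$$LP(q,w)\le LP(q,w')+\sum_ct_c.\tag{2}$$

Since $F$ is $k$-light, Edmonds' theorem gives a random forest $\Phi\subseteq F$, on all the vertices, that contains each edge of $F$ with probability $1/\sigma$. Take an optimal solution of (1) for $(q,w')$, and set $x$ to zero outside $\Phi$. The result is feasible for $\Phi$ and has expected value at least $LP(q,w')/\sigma$. By (a), some set $S$ of open plants earns at least $LP(q,w')/\sigma$ under $(q,w')$.

Now obtain $S'$ from $S$ by opening each other plant independently with probability $\beta$. A plant outside $S$ stays closed with probability $1-\beta$.

Under $S'$ and $w$, a client $c$ earns at least what it earned under $S$ and $w'$, plus $t_c$ if $S'$ contains one of its neighbors in $F$. When $t_c>0$, this event has probability at least $1-(1-\beta)^k\ge1-\beta$. So the expected value of $S'$ is at least
$$(1-\beta)\Big(LP(q,w')/\sigma+\sum_ct_c\Big).$$
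By (2), this is at least $(1-\beta)LP(q,w)/\sigma$. ∎

**Theorem 2.** *For every $\varepsilon>0$ and every $d$, there is a bipartite graph $B$ of minimum degree at least $d$ with $\operatorname{gap}(B)\le1+\varepsilon$. Hence $f_\rho(n)/n\to\infty$ for every $\rho>1$.*

**Proof.** Choose $\theta\le 1/3$ and $\beta$ with $(1+5\theta)/(1-\beta)\le1+\varepsilon$, and then $k$ with $(1-\beta)^k\le\beta$. Apply Theorem 1 and Lemma 4.

The digraph $D_B$ has at least $d/4$ proper arcs per node. Taking disjoint copies and adding isolated nodes does not change the gap. So $\liminf f_{1+\varepsilon}(n)/n\ge d/4$ for every $d$. ∎

## 5. When the gap is large

In this section we shall find the density at which the gap is forced to approach $\gamma$. Set $\lambda_0=1/\gamma=2\sqrt2-2$, and note that
$$1-\lambda_0^2/4=\lambda_0,\qquad\frac{1+\lambda_0/2}{1+\lambda_0^2/4}=\gamma.$$

**Lemma 5.** *If $k\ge16$ and $B$ is a $k^3$-regular bipartite graph, then*
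$$\operatorname{gap}(B)\ge\frac{1+\lambda_0/2}{1+\lambda_0^2/4+3/k}.$$

**Proof.** Write $h=|P|=|C|$. Put each plant in a set $P'$ independently with probability $2/k^2$. Let $d_c$ be the number of neighbors of $c$ in $P'$, and let $C'=\{c:d_c\ge k\}$.

By Chebyshev's inequality, a client is outside $C'$ with probability at most $2/k\le1/8$. By Markov's inequality, we can then fix $P'$ with $|P'|\le4h/k^2$ and $|C'|\ge h/2$. Thus $0<|P'|\le8|C'|/k^2$.

Each $c\in C'$ now chooses, independently, a uniformly random pair of its neighbors in $P'$. Give weight $1$ to the two corresponding edges. For $p\in P'$, let $q_p$ be the sum of $\lambda_0/d_c$ over its neighbors $c\in C'$. All other weights are zero. Taking $y=1/2$, and $x=1/2$ on the chosen edges, gives
$$LP(q,w)\ge(1+\lambda_0/2)|C'|.$$

The value of an integer solution depends only on the set $U\subseteq P'$ of closed plants. Fix $U$, and for $c\in C'$ let $u_c$ be the fraction of its $d_c$ neighbors in $P'$ that lie in $U$. The plants earn $\lambda_0\sum_{c\in C'} u_c$. The pair chosen by $c$ lies in $U$ with probability
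$$u_c^2-\frac{u_c(1-u_c)}{d_c-1}\ge u_c^2-\frac1k.$$
Since $\lambda_0u-u^2\le\lambda_0^2/4$, the expected value of the solution is at most $(1+\lambda_0^2/4+1/k)|C'|$.

By Hoeffding's inequality, the value exceeds its expectation by $2|C'|/k$ with probability at most $\exp(-8|C'|/k^2)<2^{-|P'|}$. So, for some choice of the pairs, this happens for no $U$. ∎

A *pair graph* of $B$ is a graph on $P$ obtained by choosing two neighbors of each client of degree at least two, and joining them. The first assertion of the next lemma, and the first rounding in its proof, are due to Ageev and Sviridenko [1].

**Lemma 6.** *Every bipartite graph $B$ has $\operatorname{gap}(B)\le\gamma$. If all pair graphs of $B$ are $6$-colorable, then $\operatorname{gap}(B)\le\gamma-10^{-5}$.*

**Proof.** Fix weights and a feasible solution $(x,y)$ of (1). At a client $c$, list the edge weights as $w_1\ge w_2\ge\cdots$, followed by a zero, and let $Q_t$ be the set of plants on the first $t$ edges.

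The client contributes at most $\sum_t(w_t-w_{t+1})\min\{1,y(Q_t)\}$ to (1), where $y(Q)=\sum_{p\in Q}y_p$. Under a set $S$, it earns the sum of $w_t-w_{t+1}$ over those $t$ for which $S$ meets $Q_t$. Hence, to prove $\operatorname{gap}(B)\le1/\lambda$, it suffices to find a random set $S$ such that
$$\Pr[p\notin S]=\lambda(1-y_p),\qquad\Pr[S\cap Q_t\ne\emptyset]\ge\lambda\min\{1,y(Q_t)\}\tag{3}$$
for all plants $p$ and all these sets $Q_t$.

In the *first rounding*, close each plant $p$ independently with probability $\lambda(1-y_p)$. Write $\tau=y(Q_t)$. By the inequality of arithmetic and geometric means, $S$ meets $Q_t$ with probability at least $1-\lambda^t(1-\tau/t)^t$. This function of $\tau\in[0,t]$ is nonnegative, nondecreasing and concave. So it is at least $g_t\min\{1,\tau\}$, where
$$g_t=1-\lambda^t(1-1/t)^t.$$
For $\lambda_0\le\lambda\le\lambda_0+10^{-5}<0.8285$ we have $g_1=1$, $g_3>0.831$, $g_4>0.85$, and $g_t\ge1-\lambda^5/e>0.85$ for $t\ge5$. At $\lambda=\lambda_0$ we also have $g_2=\lambda_0$. This proves the first assertion.

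Now let $\lambda=\lambda_0+10^{-5}$, and take a $6$-coloring of the pair graph formed by the sets $Q_2$. In the *second rounding*, choose one of the $15$ pairs $\{a,b\}$ of colors at random. Give each color $i$ a uniform random number $\xi_i\in[0,1]$, these being independent except that $\xi_a+\xi_b=1$. Close a plant $p$ of color $i$ if $\xi_i<\lambda(1-y_p)$.

If the plants of $Q_2$ have colors $a$ and $b$, then both are closed with probability
$$\max\{0,\lambda(2-\tau)-1\}\le\max\{0,1-\tau\}.$$
Otherwise they are closed independently. So $S$ meets $Q_2$ with probability at least $\big(g_2+(1-g_2)/15\big)\min\{1,\tau\}$.

Use the second rounding with probability $1/500$, and the first otherwise. For $t\ne2$, (3) holds because $0.998\cdot0.831>\lambda$. For $t=2$ it holds because
$$g_2+\frac{1-g_2}{7500}\ge\lambda_0-\frac{10^{-5}}2+\frac{0.17}{7500}>\lambda.$$
Finally, $1/\lambda<\gamma-10^{-5}$. ∎

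We also need the theorem of Janzer and Sudakov [15]: for each $r$ there is a constant $c_r$ such that every graph with $n\geq 3$ vertices and average degree at least $c_r\log\log n$ has an $r$-regular subgraph.

**Theorem 3.** *For fixed $\rho$ we have:*

- *$f_\rho(n)=O(n\log\log n)$ if $1\le\rho<\gamma$;*
- *$f_\rho(n)=\Theta(n\log\log n)$ if $\gamma-10^{-5}\le\rho<\gamma$;*
- *$f_\rho(n)=\Theta(n^2)$ if $\rho\ge\gamma$.*

**Proof.** Let $\rho<\gamma$, and choose $k$ so that the bound in Lemma 5 exceeds $\rho$. If $m(D)$ is at least a sufficiently large multiple of $n\log\log n$, then the graph of Lemma 1 has a $k^3$-regular subgraph, and so $\operatorname{gap}(D)>\rho$. This proves the first assertion.

For the second, apply Lemma 2 with $\theta=1/10$ and $k=2$. Given a large $n$, let $T$ be the largest integer with $\Delta_T\le n/4$, and let $s$ be a multiple of $\Delta_T$ between $n/4$ and $n/2$. Then $T=\Theta(\log\log n)$. The digraph $D_R$ has at most $n$ nodes and $sT=\Omega(n\log\log n)$ proper arcs.

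Consider a pair graph of $R$ and a nonempty set $U$ of plants. Let $C'$ be the set of clients whose chosen pair lies in $U$. Joining these clients to their pairs gives a $2$-light subgraph with $|U|+|C'|$ vertices and $2|C'|$ edges. Any one layer contains at most $|U|$ of these edges. So (i) and (ii) give
$$2|C'|\le1.2\,(|U|+|C'|)+|U|,$$
that is, $|C'|\le2.75\,|U|$. Thus every subgraph of the pair graph has a vertex of degree at most $5$, and the pair graph is $6$-colorable. Lemma 6 now gives $\operatorname{gap}(R)\le\gamma-10^{-5}$.

The third assertion follows from Lemma 6, applied to complete bipartite graphs. ∎

## 6. When the $(SPLP)$ is hard

Corollary 1 finds an induced odd subdivision of a triangle in the M-graph of every dense digraph. In this section we shall replace the triangle by an arbitrary graph.

Bollobás and Thomason [6] proved that connectivity linear in $t$ suffices to join $t$ prescribed vertices in pairs by disjoint paths. We need to find the paths in time polynomial in both $t$ and the size of the graph, and so we include a proof. Its ideas come from [6], [16] and [21].

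**Lemma 7.** *Let $G$ be a $160t$-connected graph, and let $X$ be a set of $t$ vertices divided into pairs. Then disjoint paths joining the pairs exist and can be found in polynomial time.*

**Proof.** First we find a small, highly connected minor. Delete edges, delete vertices and contract edges, one at a time and suppressing parallel edges, for as long as the graph stays nonempty and keeps at least $80t$ edges per vertex.

The final graph has exactly $80t$ edges per vertex and no isolated vertex. Since no contraction is possible, the ends of each edge have at least $80t$ common neighbors. So the neighborhood of a vertex of least degree has at most $160t$ vertices and minimum degree at least $80t$. By (c), we obtain a $20t$-connected minor $J$ of $G$ with at most $160t$ vertices, together with its branch sets.

Next we join $X$ to this minor. We maintain a graph $G'$, obtained from $G$ by contracting edges inside branch sets, and disjoint vertex sets $W$ and $Y$ with $|Y|=t$. Call a branch set *free* if it lies in $W$. We require that:

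- every neighbor of $W$ outside $W$ is in $Y$;
- there are $t$ disjoint paths from $X$ to $Y$ in $G'-W$;
- $(*)$ some branch set is free, and no free branch set $Q$ is separated from $Y$ by fewer than $t$ vertices outside $Q$.

These conditions hold at the start, with $G'=G$, $Y=X$ and $W=V(G)\setminus X$. At most $t$ branch sets meet $Y$. Since $J$ is $(t+1)$-connected, the others have a connected union, and so they are all free.

Suppose that a free branch set contains an edge $uv$. If contracting $uv$ preserves $(*)$, contract it. Otherwise, the small separator that arises must contain the contracted vertex. It therefore corresponds to a set $Z$ of exactly $t$ vertices of $G'$, containing $u$ and $v$, that separates $Y$ from a free branch set $Q$ disjoint from $Z$.

Let $W'$ be the vertex set of the component of $G'-Z$ containing $Q$, so that $W'\subseteq W\setminus\{u,v\}$. Any set that separates $Y$ from $Z$ in $G'[(W\cup Y)\setminus W']$ also separates $Y$ from $Q$ in $G'$. By $(*)$ and Menger's theorem, this subgraph has $t$ disjoint paths from $Y$ to $Z$. Append them to the paths from $X$, and replace $(W,Y)$ by $(W',Z)$. Condition $(*)$ persists, because every path from $W'$ to the old set $Y$ meets $Z$.

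Each step decreases $|W|$ and needs only maximum flow computations. At the end, every free branch set is a single vertex. Let $F$ be the set of these vertices, so that $|F|\ge t$. By $(*)$ and Menger's theorem, the paths from $X$ extend through $W$ to $t$ disjoint paths, each meeting $F$ only in its last vertex.

Finally, $G'[F]$ contains $J$ with at most $t$ vertices removed. We join the $t$ last vertices in the required pairs, one pair at a time, by paths with at most $16$ inner vertices. At each step we must avoid at most $t$ removed vertices, $t$ ends and $8t$ inner vertices of earlier paths. The rest of $J$ is $10t$-connected, and one of $10t$ internally disjoint paths in it has at most $16$ inner vertices. Undoing the contractions completes the proof. ∎

**Theorem 4.** *Let $h\ge1$ be an integer, and let $D$ be a digraph with $n$ nodes and $m(D)\ge10^5hn$. For every graph $H$ with at most $h$ vertices and at most $h$ edges, $M(D)$ contains an induced odd subdivision of $H$. It can be found in polynomial time.*

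**Proof.** The graph of Lemma 1 has average degree at least $2(10^5h-1)/27\ge4\cdot1603h$. By (c), it has a $1603h$-connected subgraph $B$.

Obtain $H^*$ from $H$ by replacing each edge $uv$ with two new vertices $p,c$ and the five edges $up$, $uc$, $vp$, $vc$, $pc$. Then $H^*$ has at most $3h$ vertices and at most $5h$ edges.

Place the vertices of $H$ and the vertices $p$ on distinct plants of $B$, and the vertices $c$ on distinct clients. For each end of each edge of $H^*$, choose a neighbor in $B$ of that end, so that all placed and chosen vertices are distinct. After the placed vertices are deleted, the graph is still $1600h$-connected. So Lemma 7, with $t\le10h$, joins the chosen neighbors in pairs and gives a subdivision of $H^*$ in $B$.

For an edge $uv$ of $H$, let $\ell_1,\ell_2,\ell_3,\ell_4$ be the lengths of the subdivided paths $upv$, $ucv$, $upcv$, $ucpv$. All four are even. The subdivided edge $pc$ has odd length $\ell$, and
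$$\ell_3+\ell_4-\ell_1-\ell_2=2\ell\equiv2\pmod4.$$
So one of the four paths has length $2$ modulo $4$. Keep such a path for each edge of $H$, and apply (b). ∎

The Exponential Time Hypothesis implies that the stability number $\alpha(H)$ of a graph with at most $h$ vertices and at most $h$ edges cannot be computed in time $2^{o(h)}$ [14].

**Corollary 2.** *Let $D_1,D_2,\ldots$ be digraphs such that $D_n$ has $n$ nodes and can be constructed in time polynomial in $n$. If $m(D_n)/(n\log n)\to\infty$ then, under the Exponential Time Hypothesis, no polynomial algorithm solves the $(SPLP)$ for all weights on these digraphs. On the other hand, there is such a sequence with $m(D_n)=\Theta(n\log n)$ on which the $(SPLP)$ is polynomially solvable.*

**Proof.** Given $H$ and $h$ as above, find the least $n$ with $m(D_n)\ge10^5hn$. Then $n\ge h$ and $10^5h>m(D_{n-1})/(n-1)$, and so $\log n=o(h)$.

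Find an induced odd subdivision $H'$ of $H$ in $M(D_n)$. Subdividing an edge twice raises the stability number by exactly one [19], so $\alpha(H')$ determines $\alpha(H)$. Give weight $n^2$ to the vertices of $H'$ and weight $1$ to all other arcs. The optimum, divided by $n^2$ and rounded down, is $\alpha(H')$. A polynomial algorithm would thus compute $\alpha(H)$ in time $n^{O(1)}=2^{o(h)}$.

For the last assertion, take $D_B$ with $B$ complete bipartite and $|P|=\lfloor\log_2n\rfloor$, and try all sets of open plants. ∎

For linear programs no hypothesis is needed. Göös, Jain and Watson [13] constructed graphs of bounded degree on $h$ vertices whose stable set polytopes need $2^{\Omega(h/\log h)}$ inequalities in every extended formulation.

**Corollary 3.** *Let $D$ be any digraph with $n$ nodes and $dn$ proper arcs, with $d$ sufficiently large. Every linear extended formulation of the convex hull of the solutions of $(P)$ has $2^{\Omega(d/\log d)}$ inequalities. In particular, a family of digraphs with formulations of polynomial size has $m(D)=O(n\log n\log\log n)$.*

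**Proof.** Apply Theorem 4 to a graph $H$ of [13] with $\Theta(d)$ vertices. In the stable set polytope of $M(D)$, set to zero the variables outside the subdivision. For each subdivided edge, with inner vertices $v_1,\ldots,v_{2k}$ in order, impose $z_{v_{2i-1}}+z_{v_{2i}}=1$ for $1\le i\le k$.

This defines a face. A subset of $V(H)$ extends to a vertex of this face if and only if it is stable in $H$. So the face projects onto the stable set polytope of $H$, and the bound of [13] applies. ∎

The same proof transfers any stronger bound for graphs of bounded degree; see the recent preprint [22], which we have not used. A bound of $2^{\Omega(h)}$ removes the factor $\log\log n$ from Corollary 3.

## References

[1] A.A. Ageev and M.I. Sviridenko, An 0.828-approximation algorithm for the uncapacitated facility location problem, Discrete Appl. Math. 93 (1999) 149–156.

[2] N. Alon, A. Kostochka, B. Reiniger, D.B. West, and X. Zhu, Coloring, sparseness and girth, Israel J. Math. 214 (2016) 315–331.

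[3] M. Baïou and F. Barahona, On the integrality of some facility location polytopes, SIAM J. Discrete Math. 23 (2009) 665–679.

[4] M. Baïou and F. Barahona, On a connection between facility location and perfect graphs, IBM Research Report RC24885 (2009).

[5] M. Baïou, L. Beaudou, Z. Li, and V. Limouzy, On a class of intersection graphs, arXiv:1306.2498 (2013).

[6] B. Bollobás and A. Thomason, Highly linked graphs, Combinatorica 16 (1996) 313–320.

[7] V. Chvátal, On certain polytopes associated with graphs, J. Combin. Theory B 18 (1975) 138–154.

[8] G. Cornuéjols and J.-M. Thizy, Some facets of the simple plant location polytope, Math. Progr. 23 (1982) 50–74.

[9] C. De Simone and C. Mannino, Easy instances of the plant location problem, Technical Report R. 427, IASI-CNR, Roma (1996).

[10] R. Diestel, Graph Theory, 5th ed. (Springer, Berlin, 2017).

[11] J. Edmonds, Matroids and the greedy algorithm, Math. Progr. 1 (1971) 127–136.

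[12] S. Gerke and C. McDiarmid, Graph imperfection I, J. Combin. Theory B 83 (2001) 58–78.

[13] M. Göös, R. Jain, and T. Watson, Extension complexity of independent set polytopes, SIAM J. Comput. 47 (2018) 241–269.

[14] R. Impagliazzo, R. Paturi, and F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[15] O. Janzer and B. Sudakov, Resolution of the Erdős–Sauer problem on regular subgraphs, Forum Math. Pi 11 (2023) e19.

[16] W. Mader, Homomorphieeigenschaften und mittlere Kantendichte von Graphen, Math. Ann. 174 (1967) 265–268.

[17] W. Mader, Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend grosser Kantendichte, Abh. Math. Sem. Univ. Hamburg 37 (1972) 86–97.

[18] D. Marx, Can you beat treewidth?, Theory Comput. 6 (2010) 85–112.

[19] S. Poljak, A note on stable sets and colorings of graphs, Comment. Math. Univ. Carolinae 15 (1974) 307–309.

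[20] L. Pyber, V. Rödl, and E. Szemerédi, Dense graphs without 3-regular subgraphs, J. Combin. Theory B 63 (1995) 41–54.

[21] N. Robertson and P.D. Seymour, Graph minors XIII: the disjoint paths problem, J. Combin. Theory B 63 (1995) 65–110.

[22] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, arXiv:2612.35578 (2026).
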